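# Limits of Election-Blind Tests over Redistricting Maps: Covert Gerrymanders and Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A redistricting map can be audited without election data by asking whether it resembles the maps of a neutral ensemble, for instance through its distance from the ensemble's centroid. We determine how much gerrymandering escapes every audit of this kind in a competitive state with independent Gaussian precinct margins. Call a mapmaker *covert* if its output has exactly the distribution of the ensemble. For every ensemble, we characterize the number of seats that a covert mapmaker can gain by an election-free quantity: the cost of progressively describing a random map under the distance of Esmaeili et al. (2024). The characterization holds up to constant factors for compact districts. In general it holds up to the square root of a logarithm, and this factor cannot be removed. We then study the spanning tree ensemble on a square grid with $k$ large districts. In a tied state a neutral map gives a party $k/2$ seats on average, whereas a covert mapmaker wins $k-1-o(k)$. The same is true if only the most central 1% of the ensemble is permitted.

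## 1 Introduction

A redistricting map decides which voters elect a representative together, so whoever draws it can shift seats between parties. The standard audit compares the map's election results with those of an ensemble of neutrally drawn maps. Some courts and commissions, however, prefer not to consult election results at all.

Esmaeili et al. (2024) gave an audit that meets this demand. They measure the distance between two maps by the pairs of voters that one map keeps together and the other separates, and they flag maps that lie unusually far from the centroid of the ensemble. Their test flags well-known gerrymanders of North Carolina and Pennsylvania. Their explanation is that unusual outcomes should require unusual structure. They also note, as a limitation, that a legislature might find a favorable map close to the ensemble.

This leaves open the question on which election-blind auditing depends: how many seats can be gained with maps that look neutral? We study its strongest form, in which the mapmaker must evade all election-blind tests at once. The distance of Esmaeili et al. does govern the answer, but through the number of distinct choices available at each scale of distance. Closeness to the center is not enough.

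### 1.1 Our Contributions

1. **Covert Gain:** We define the number of seats that can be gained without changing the distribution of the map (Sections 3 and 4).
2. **A Characterization for Every Ensemble:** We bound the covert gain from both sides by a description cost that involves only the ensemble and the distance (Theorem 5.1). The gap between the bounds is constant for compact districts and optimal in general (Proposition 5.2).
3. **Covert Landslides:** For the spanning tree ensemble on a grid, even with exactly equal populations, a covert mapmaker wins all but $1+o(k)$ districts (Theorem 5.4).

All proofs are in Appendix A.

## 2 Related Work

Ensemble audits commonly use recombination chains (DeFord, Duchin, and Solomon 2021). Their reference distribution weights a map by the spanning trees of its districts (Cannon et al. 2022). Cannon, Pegden, and Tucker-Foltz (2024) showed that, for fixed $k$, a polynomial fraction of the spanning trees of a grid split into equal pieces. We use their result.

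The closest earlier theorem is due to Alexeev and Mixon (2018). With independent random voters on a circle and two districts, a well-chosen straight cut wins about 73% of the seats on average. Ratliff, Somersille, and Veomett (2024) show empirically that individual partisan metrics can be gamed. These works defeat particular criteria. Our results cover all election-blind criteria simultaneously, allow any number of districts, and include an upper bound.

Our notion of covertness is perfect steganographic security (Cachin 1998), which Schroeder de Witt et al. (2023) express through couplings. For a *linear* Gaussian payoff, the value of the best coupling is Fernique's functional. Talagrand characterized it geometrically (see Talagrand 2021), and Liu (2025) characterized it by a rate–distortion integral. Liu's theorem is a main tool here. It does not apply directly, because seat counts are bounded and nonlinear.

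Several of our devices have precedents. Capping the distortion, and stopping a chain after a large jump, come from the theory of Bernoulli processes (Bednorz and Latała 2014; Liu and Zadik 2026). Linearizing in an independent Gaussian direction recalls Talagrand's lower bounds for Gaussian chaos. Lemma 2 is an entropic form of weak transport duality (Gozlan et al. 2017). The intuition for Theorem 5.4 is the comparison of boundary length with bulk fluctuations due to Imry and Ma (1975).

## 3 Problem Set-Up

A state is a graph $G$ on a finite set $V$ of units with populations $w(v)>0$. Fix $k\ge2$ and let $m=w(V)/k$. A *valid map* is a partition of $V$ into $k$ districts with populations in $[m/2,3m/2]$ that satisfies any further rules in force, such as contiguity or tighter balance. An *ensemble* $\mu$ is a distribution over valid maps.

Two districts of a map are *neighbors* if some district occurring in the ensemble intersects both. Let $\Delta$ be the largest number of neighbors of a district, itself included, in a map of the ensemble. Always $\Delta\le k$. On a grid with unit populations whose districts have diameter $O(\sqrt m)$, we have $\Delta=O(1)$. This is the sense of "compact" used here.

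### 3.1 Distance over Maps and Sketches

A *sketch* is any partition $P$ of $V$ whose parts have population at most $2m$. Let $A_P(u,v)$ indicate that $u$ and $v$ share a part. The population-weighted distance of Esmaeili et al., divided by $m^2$, is the metric

$$d(P,P')=\frac1{2m^2}\sum_{u,v}w(u)w(v)\,|A_P(u,v)-A_{P'}(u,v)|.$$

It splits over the districts of a map as $d(M,P)=\sum_{D\in M}\delta(D,P)$, where

$$\delta(D,P)=\frac1{2m^2}\sum_{D'\in P}w(D\cap D')\,w(D\triangle D').$$

### 3.2 Elections and Covert Strategies

The forecast margin of the mapmaker's party in unit $v$ is $\sqrt{w(v)}\,(b_v+X_v)$. The vector $b$ is public political geography. We assume that $|b_v|\le B\sqrt{w(v)/m}$, so districts are competitive. The vector $X$ is standard Gaussian and is seen by the mapmaker.

For $D\subseteq V$, let $u_D$ be the unit vector with entries $\sqrt{w(v)/w(D)}$ on $D$ and zero elsewhere. On election day the normalized margin $\langle u_D,b+X\rangle$ receives Gaussian noise of standard deviation $\sigma$. The party therefore wins $D$ with probability

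$$f_D(X)=\Phi\big(\langle u_D,b+X\rangle/\sigma\big).$$

For $\sigma=0$, this is the indicator of a positive margin. Put $\bar f_D=f_D-\mathbb E f_D(X)$.

A *strategy* chooses a map $M$ from $X$, possibly at random. It is *$\mu$-covert* if $M$ has law $\mu$. The *covert gain* is

$$W(\mu)=\sup_{\mu\text{-covert strategies}}\ \mathbb E\sum_{D\in M}\bar f_D(X).$$

It counts the expected seats won beyond those of an honest draw from $\mu$.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. The constants in $\lesssim$ and $\asymp$, and the constants $c,C>0$, depend only on $B$ and $\sigma$.

## 4 Justification for the Covert Gain

**Connection to Outlier Detection:** An election-blind test may use the map, the ensemble and $b$, but not $X$. Under a covert strategy, every such test rejects exactly as often as it rejects an honest draw. In particular, the map's distance percentile from the centroid has its neutral distribution. Conversely, a strategy that is not covert changes the rejection probability of some such test.

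**Connection to Rules that Restrict the Map:** Suppose a rule permits only a family $\mathcal F$ of maps, such as those near the medoid, and let $b=0$. Every strategy is covert for its own output law. Hence the best permitted strategy wins exactly $k/2+\sup_\nu W(\nu)$ expected seats, where $\nu$ ranges over distributions on $\mathcal F$.

## 5 Results

### 5.1 Characterizing the Covert Gain

A *description* of $M\sim\mu$ is a sequence of random sketches $(P_j)_{j\in\mathbb Z}$, jointly distributed with $M$. We require that, for some $J$, the sketch $P_j$ is one fixed sketch for $j\le-J$ and equals $M$ for $j\ge J$. Let $I_j=I\big(M;(P_i)_{i\le j}\big)$. The *description cost* of the ensemble is

$$\Lambda(\mu)=\inf_{\text{descriptions}}\Big\{\sum_j2^{-j}I_j+\mathbb E\sum_{D\in M}\min\Big(1,\sum_j2^j\delta(D,P_j)\Big)\Big\}.$$

Information is expensive at early stages and error is expensive at late stages. No district is charged more than one seat for its errors. The definition involves no election.

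**Theorem 5.1.** *Let $\sigma>0$. For every ensemble, $W=W(\mu)$ and $\Lambda=\Lambda(\mu)$ satisfy*

$$W\ \lesssim\ \Lambda\ \lesssim\ W\cdot\min\Big\{\Delta,\ \sqrt{\log(2\Delta k/W)}\Big\}.$$

Thus $W\asymp\Lambda$ when $\Delta$ is bounded. For any ensemble with $W\ge1/k$, the two quantities agree within a factor $O(\sqrt{\log k})$. That factor is necessary.

**Proposition 5.2.** *For $b=0$, $\sigma>0$ and all large $k$, there is an ensemble of contiguous maps on a planar graph with $\Lambda\gtrsim1$ and $W\lesssim1/\sqrt{\log k}$.*

A simple special case shows what a restriction to central maps can guarantee.

**Corollary 5.3.** *Let $\sigma>0$, and let $\mu$ be uniform on $n\ge16$ maps. If they lie within distance $r$ of one map, then $W\lesssim\sqrt{r\log n}$. If they are pairwise at distance at least $r$, then $W\gtrsim\min\{r,\sqrt{r\log n}\}$.*

The lower bounds on $W$ extend to $\sigma=0$. In that case the mapmaker can act on $(X+Z)/\sqrt2$ for an independent standard Gaussian $Z$. This reproduces the model with $\sigma=1$ and geography $\sqrt2\,b$.

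### 5.2 Covert Landslides in the Spanning Tree Ensemble

Let $G$ be the $N\times N$ grid with unit populations, so that $m=N^2/k$. Fix $\epsilon\in[0,1/2]$, and let $\tau$ count spanning trees. The ensemble $\mu_{\rm ST}$ is supported on partitions into $k$ connected districts with sizes in $[(1-\epsilon)m,(1+\epsilon)m]$. It gives $M$ probability proportional to $\prod_{D\in M}\tau(D)$.

**Theorem 5.4.** *Fix $B$ and $\sigma\ge0$. Let $m\to\infty$, where either $k$ is fixed and divides $N$, or $N$ and $k$ are powers of two. Let $\nu$ be any ensemble with $\mathrm{KL}(\nu\|\mu_{\rm ST})=o(k\sqrt m)$. Then some $\nu$-covert strategy satisfies*

$$\mathbb E\,(\text{number of districts lost}-1)_+=o(k).$$

Take $\nu=\mu_{\rm ST}$ and $k$ fixed. The party then wins at least $k-1$ districts with probability tending to one, and no election-blind test has any power. The one lost district cannot be avoided in general, since the party may lose the statewide vote.

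We may also take $\nu=\mu_{\rm ST}(\cdot\mid\mathcal F)$ for any family $\mathcal F$ of mass $e^{-o(k\sqrt m)}$. The strategy then always outputs a map in $\mathcal F$. So the landslide survives a rule that permits only the 1% of the ensemble closest to the centroid or the medoid.

The reason is a comparison of scales. A district's margin fluctuates by order $\sqrt m$, while the ensemble leaves far more than $\sqrt m$ choices along its boundary.

## 6 Conclusion

The distance of Esmaeili et al. determines, up to the factors in Theorem 5.1, how much gerrymandering an ensemble can hide. In the spanning tree ensemble on a fine grid, almost the largest possible amount can be hidden. An outlying map is still evidence against a neutral process, but a central map does not certify one. Corollary 5.3 gives an election-blind safeguard that does work: limit the number of permitted maps as well as their spread.

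**Limitations:** Our model assumes a competitive state and independent Gaussian margins. Covertness is averaged over $X$, and tests that use $X$ can expose our strategies. We prove that the strategies exist but give no efficient algorithm for them. Theorem 5.4 is asymptotic and makes no numerical claim about an actual state.

## Appendix A: Omitted Proofs

### A.1 Tools

Suppose a Euclidean vector $\xi_M$ is attached to each map in the support of $\mu$. Define

$$\Gamma(\xi)=\sup\mathbb E\langle\xi_M,Z\rangle,$$

where the supremum is over couplings of $M\sim\mu$ with a standard Gaussian $Z$. This functional is nonnegative and sublinear. A *copy* of $M$ is a random map with law $\mu$ that is jointly distributed with $M$. We use the following known results.

**(T1) Entropy inequality.** We have $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$. In particular, $P(A)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(A))$.

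**(T2) Liu (2025, Theorem 3 and Corollary 2).** Let $i(r)$ be the least value of $I(M;M')$ over copies with $\mathbb E\|\xi_M-\xi_{M'}\|^2\le r^2$. Then $\int_0^\infty\sqrt{i(r)}\,dr\lesssim\Gamma(\xi)$. Also, if $\|\zeta_M-\zeta_{M'}\|\le\|\xi_M-\xi_{M'}\|$ for all pairs of maps, then $\Gamma(\zeta)\lesssim\Gamma(\xi)$.

**(T3) Hargé (2004).** Suppose $Z$ has mean $a$ and a log-concave density with respect to the law of a standard Gaussian $Z'$. Then $\mathbb Eg(Z-a)\le\mathbb Eg(Z')$ for every convex $g$. In particular, $\operatorname{Cov}Z\preceq\mathrm{Id}$.

We also use Gaussian concentration, the Gaussian log-Sobolev inequality, and Gebelein's inequality. The last says that functions of two standard Gaussians with correlation $r\ge0$ have correlation at most $r$. Choices that depend on a continuous parameter below come from finite-dimensional problems with continuous data, and we make them measurably.

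**Lemma 1.** *There are copies $M_j$ of $M$, for $j\in\mathbb Z$, with*

$$\sum_j\Big[2^{-j}I(M;M_j)+2^j\,\mathbb E\|\xi_M-\xi_{M_j}\|^2\Big]\lesssim\Gamma(\xi).$$

*Proof.* Let $r_j=\inf\{r>0:i(r)\le4^jr^2\}$. By compactness, some copy makes the $j$th term at most $2\cdot2^jr_j^2$. If $r<r_j$, then $2^j<\sqrt{i(r)}/r$. Therefore

$$\sum_j2^jr_j^2=\int_0^\infty2r\sum_{j:\,r_j>r}2^j\,dr\le4\int_0^\infty\sqrt{i(r)}\,dr,$$

and (T2) applies. ∎

The next lemma produces all of our strategies.

**Lemma 2.** *For each map $M$, let $S_M$ be a linear map into $\mathbb R^V$, and let $\theta^0_M$ be a vector in its domain. Put*

$$\mathrm{Val}=\min_{(\theta_M)}\Big[\Gamma\big((S_M\theta_M)_M\big)+\tfrac12\mathbb E\|\theta_M-\theta^0_M\|^2\Big].$$

*For every $\varepsilon>0$, there is a coupling of $M\sim\mu$ with a standard Gaussian $Z$ such that:*

1. *Given $M$, the vector $Z$ has a log-concave density with respect to the standard Gaussian.*
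2. *The vector $\alpha_M=S_M^\top\mathbb E[Z\mid M]$ satisfies $\mathbb E\langle\theta^0_M,\alpha_M\rangle-\frac12\mathbb E\|\alpha_M\|^2\ge\mathrm{Val}-\varepsilon$.*

*Proof.* Fix $\lambda>0$. For scalars $a_M$, write $x_M(z)=\langle S_M\theta_M,z\rangle-a_M$. Consider

$$\Psi(\theta,a)=\lambda\,\mathbb E\log\sum_{M'}\mu(M')e^{x_{M'}(Z)/\lambda}+\mathbb Ea_M+\tfrac12\mathbb E\|\theta_M-\theta^0_M\|^2.$$

Adding a constant to $a$ leaves $\Psi$ unchanged. When $\min_M a_M=0$, the first term is at least $\lambda\log\min_M\mu(M)$. So $\Psi$ is coercive under this normalization and has a minimizer.

At the minimizer, given $Z=z$, choose $M$ with probability $\pi_M(z)\propto\mu(M)e^{x_M(z)/\lambda}$. Stationarity in $a$ gives $M\sim\mu$. Stationarity in $\theta$ gives $\alpha_M=\theta^0_M-\theta_M$. Each $\log\pi_M$ is concave, which proves the first claim.

For every $M$ and $z$,

$$x_M(z)+\lambda\log\mu(M)\ \le\ \lambda\log\sum_{M'}\mu(M')e^{x_{M'}(z)/\lambda}\ \le\ \sum_{M'}\pi_{M'}(z)x_{M'}(z).$$

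Averaging the left inequality over an arbitrary coupling gives $\Psi\ge\mathrm{Val}-\lambda H(\mu)$. The right inequality gives

$$\Psi\le\mathbb E\langle\theta_M,\alpha_M\rangle+\tfrac12\mathbb E\|\alpha_M\|^2=\mathbb E\langle\theta^0_M,\alpha_M\rangle-\tfrac12\mathbb E\|\alpha_M\|^2.$$

Take $\lambda$ small. ∎

Write $\rho(D,D')=w(D\triangle D')/m$ and $\rho(D,P)=\min_{D'\in P}\rho(D,D')$. For a district $D$ and a sketch $P$,

$$\tfrac14\rho(D,P)\le\delta(D,P)\le3\min\{1,\rho(D,P)\}.\tag{1}$$

The left inequality and the bound $\delta\le3$ are immediate. For the remaining bound, the part nearest to $D$ contributes at most $\frac34\rho(D,P)$. The other parts cover population at most $m\rho(D,P)$ of $D$, so they contribute at most $\frac74\rho(D,P)$.

For sets with populations in $[m/4,2m]$, splitting $u_D-u_{D'}$ over $D\cap D'$, $D\setminus D'$ and $D'\setminus D$ gives

$$\|u_D-u_{D'}\|^2\asymp\rho(D,D'),\qquad\langle u_D-u_{D'},b\rangle^2\lesssim\rho(D,D').\tag{2}$$

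Districts $D,D'$ of two valid maps are *partners* if $\rho(D,D')<1/4$. A district has at most one partner in the other map, because disjoint districts are at $\rho$-distance at least 1.

### A.2 Proof of Theorem 5.1: the Bound $W\lesssim\Lambda$

**Lemma 3.** *Let $(D_i)$ and $(D_i')$ be two lists of equal length. Suppose each consists of disjoint sets with populations in $[m/4,2m]$. Put $F=\sum_i(\bar f_{D_i}-\bar f_{D'_i})$ and $R=\sum_i\rho(D_i,D_i')$. Then $\mathbb Ee^{\lambda F(X)}\le e^{C\lambda^2R}$ for all $\lambda$.*

*Proof.* Let $O$ be the complement of $\bigcup_i(D_i\cap D_i')$. Put $F_1=\mathbb E[F\mid X_O]$ and $F_2=F-F_1$. By Cauchy–Schwarz, it suffices to treat $F_1$ and $F_2$ separately.

A unit $v\in O$ affects $F$ only if it lies in some $D_i\triangle D_i'$, and $|\partial_vF|\lesssim\sqrt{w(v)/m}$. So $F_1$ is centered and $O(\sqrt R)$-Lipschitz, and Gaussian concentration applies.

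Given $X_O$, the terms $f_{D_i}-f_{D_i'}$ are independent. Their absolute values are at most $|\ell_i|$, where $\ell_i=\langle u_{D_i}-u_{D_i'},b+X\rangle/\sigma$. Conditional symmetrization with independent signs $\varepsilon_i$ gives

$$\mathbb Ee^{\lambda F_2}\le\mathbb E\prod_i\cosh(2\lambda\ell_i)=\mathbb E\exp\Big(2\lambda\sum_i\varepsilon_i\ell_i\Big).$$

In the three-way split used for (2), pieces of the same kind have disjoint supports as $i$ varies. Hence $\|\sum_i\varepsilon_i(u_{D_i}-u_{D_i'})\|^2\lesssim R$ for every choice of signs. Integrate first over $X$, and then over the signs using (2). ∎

Fix a covert strategy and a description. Make the description independent of $X$ given $M$, so that $I(X;(P_i)_{i\le j})\le I_j$. If the lists in Lemma 3 are functions of $(P_i)_{i\le j}$, then (T1) with $\lambda=2^j$ gives

$$\mathbb EF(X)\le2^{-j}I_j+C2^j\,\mathbb ER.\tag{3}$$

Let $\mathcal C$ be the cost of the description. We show that the gain is $O(\mathcal C)$.

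**Coarse scales.** For $j\le0$, let $M_j$ be a valid map nearest to $P_j$. Then $d(M,M_j)\le2d(M,P_j)$. Match the districts of $M_j$ and $M_{j-1}$ by pairing partners and pairing the rest arbitrarily. By (1), this matching has $R\lesssim d(M_j,M_{j-1})$.

Sum (3) over $j\le0$. The initial map is deterministic, and $\sum_{j\le0}2^j\delta(D,P_j)\le6$, so the cap in $\mathcal C$ costs only a constant factor. We obtain

$$\mathbb E\sum_{E\in M_0}\bar f_E(X)\lesssim\mathcal C,\qquad\mathbb E\,d(M,M_0)\lesssim\mathcal C.\tag{4}$$

**Fine scales.** From each $E\in M_0$, start a chain with $E_0=E$, and let $E_j$ be the part of $P_j$ nearest to $E_{j-1}$. Step $j$ has charge $2^j\rho(E_j,E_{j-1})$. Stop the chain just before its total charge would exceed $1/4$. Call its final set $E_*$.

A running chain stays within $1/8$ of its start. Running chains therefore occupy distinct parts, with populations in $[m/4,2m]$. Apply (3) to the chains that take step $j$, and sum over $j\ge1$:

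$$\mathbb E\sum_{E\in M_0}(\bar f_{E_*}-\bar f_E)\le\sum_{j\ge1}2^{-j}I_j+C\,\mathbb E[\text{total charge}].\tag{5}$$

For $D\in M$, put $e(D)=\rho(D,M_0)+\sum_{j\ge1}2^j\rho(D,P_j)$. Suppose $e(D)\le1/100$. By induction, the chain from the partner of $D$ visits the part of each $P_j$ nearest to $D$. Indeed, consecutive such parts are within $1/50$ of each other, while every other part is more than $1/4$ away. This chain has charge at most $3e(D)$, so it is never stopped and it ends at $D$.

The remaining districts of $M$ and the remaining chains are equal in number. Each contributes $O(1)$ to the charge and to the seat count. So the total charge and $\big|\sum_D\bar f_D-\sum_E\bar f_{E_*}\big|$ are both $O\big(\sum_D\min\{1,e(D)\}\big)$. By (1) and (4), this has expectation $O(\mathcal C)$. Together with (4) and (5), this proves $W\lesssim\Lambda$. ∎

### A.3 Proof of Theorem 5.1: the Bound on $\Lambda$

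We first show that the gradient of the seat count is close to a vector whose $\Gamma$ is $O(W)$. We then decode a description from that vector.

Put $\eta=\min\{1,\sigma^2\}/2$ and $\tilde\sigma=\sqrt{\sigma^2+\eta^2}$. Define

$$c_D(y)=\frac1{\tilde\sigma}\,\Phi'\Big(\frac{\langle u_D,\,b+\sqrt{1-\eta^2}\,y\rangle}{\tilde\sigma}\Big),\qquad G_M(y)=\sum_{D\in M}c_D(y)u_D.$$

Also put $\kappa_D(y)=c_D(y)\sqrt{m/w(D)}$. Both $c_D$ and $\kappa_D$ are bounded Lipschitz functions of $\langle u_D,y\rangle$. Since $|\langle u_D,b\rangle|\le2B$, their variances under a standard Gaussian $Y$ are at least $c$.

**Lemma 4.** *Let $Y$ be a standard Gaussian independent of $M\sim\mu$. Then*

$$\mathbb E_Y\min_\xi\Big[\Gamma(\xi)+\tfrac12\mathbb E_M\|\xi_M-G_M(Y)\|^2\Big]\lesssim W(\mu).\tag{6}$$

*Further, fix a valid map $M_0$. Consider vectors $\xi_M=\sum_{D\in M}\theta_Du_D+\sum_{E\in M_0}\beta_Eu_E$ whose coefficients may depend on $M$. Then*

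$$\mathbb E_Y\min_{\theta,\beta}\Big[\Gamma(\xi)+\tfrac12\mathbb E_M\Big(\sum_D(\theta_D-c_D(Y))^2+\sum_E\beta_E^2\Big)\Big]\lesssim W(\mu)+\mathbb E\,d(M,M_0).\tag{7}$$

*Proof.* For each value of $Y$, couple $M$ and $Z$ by Lemma 2, with data specified below. Then $Z$ is independent of $Y$, so $X=\sqrt{1-\eta^2}\,Y+\eta Z$ is standard Gaussian. The joint law of $(M,X)$ is therefore a covert strategy.

Let $a$ and $\Sigma$ be the mean and covariance of $Z$ given $(M,Y)$. Let $\Pi_M=\sum_{D\in M}u_Du_D^\top$, which is an orthogonal projection. For each $D\in M$, apply (T3) to the convex function

$$x\mapsto\frac{\eta^2}{2\sigma^2}\langle u_D,x\rangle^2-f_D\big(\sqrt{1-\eta^2}\,Y+\eta a+\eta x\big).$$

Then expand the resulting Gaussian average of $f_D$ to second order in $\langle u_D,a\rangle$. Its zeroth-order term contributes no gain, since $Y$ is independent of $M$. We obtain

$$W\ge\eta\,\mathbb E\langle G_M(Y),a\rangle-\frac{\eta^2}{2\sigma^2}\,\mathbb E\Big[\|\Pi_Ma\|^2+\operatorname{tr}\Pi_M(\mathrm{Id}-\Sigma)\Big].\tag{8}$$

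By (T3), $0\preceq\mathrm{Id}-\Sigma\preceq\mathrm{Id}$. For any fixed orthogonal projection $\Pi$, the law of total variance gives

$$\mathbb E\operatorname{tr}\Pi(\mathrm{Id}-\Sigma)=\mathbb E\|\Pi a\|^2.\tag{9}$$

For (6), take $S_M=\mathrm{Id}$ and $\theta^0_M=G_M(Y)$, so that $\alpha=a$. By (9) with $\Pi=\mathrm{Id}$, the bracket in (8) has mean at most $2\mathbb E\|\alpha\|^2$. Since $\eta/\sigma^2\le1/2$, Lemma 2 gives (6).

For (7), take $S_M(\theta,\beta)=\xi_M$ and $\theta^0_M=((c_D(Y))_D,0)$. Now $\|\alpha\|^2=\|\Pi_Ma\|^2+\|\Pi_{M_0}a\|^2$. The triangle inequality in Hilbert–Schmidt norm gives

$$\operatorname{tr}\Pi_M(\mathrm{Id}-\Sigma)\le2\operatorname{tr}\Pi_{M_0}(\mathrm{Id}-\Sigma)+2\|\Pi_M-\Pi_{M_0}\|_{\rm HS}^2.$$

By (1) and (2),

$$\|\Pi_M-\Pi_{M_0}\|^2_{\rm HS}=2\sum_{D\in M}\|(\mathrm{Id}-\Pi_{M_0})u_D\|^2\lesssim d(M,M_0).$$

By (9), the bracket in (8) has mean at most $2\mathbb E\|\alpha\|^2+C\,\mathbb E\,d(M,M_0)$. Lemma 2 now gives (7). ∎

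**Lemma 5.** *There are copies $M_j$ of $M$, for $j\le0$, with*

$$\sum_{j\le0}\big[2^{-j}I(M;M_j)+2^j\,\mathbb E\,d(M,M_j)\big]\lesssim W.$$

*Proof.* For fixed maps $M$ and $M'$, put

$$Q(y)=\|G_M(y)-G_{M'}(y)\|^2=\sum_{D\in M,\,D'\in M'}\frac{w(D\cap D')}m\big(\kappa_D(y)-\kappa_{D'}(y)\big)^2.$$

Gebelein's inequality and (2) give

$$\operatorname{Var}\big(\kappa_D(Y)-\kappa_{D'}(Y)\big)\gtrsim1-\langle u_D,u_{D'}\rangle\gtrsim\rho(D,D').$$

Hence $\mathbb EQ(Y)\gtrsim d(M,M')$.

The maps $G_M$ are $O(1)$-Lipschitz, so $\|\nabla Q\|^2\lesssim Q$. Let $\psi(\lambda)=-\log\mathbb Ee^{-\lambda Q(Y)}$. The log-Sobolev inequality gives $\psi-\lambda\psi'\le C\lambda^2\psi'$. So $\psi(\lambda)(1+C\lambda)/\lambda$ is nondecreasing, and its limit at zero is $\mathbb EQ(Y)$. Therefore

$$\mathbb Ee^{-Q(Y)}\le e^{-c\,d(M,M')}.\tag{10}$$

Given $Y$, let $\xi$ be the minimizer in (6), and take the copies $M_j$ that Lemma 1 supplies for it. Put $i_j=I(M;M_j\mid Y)$. Each of $M$ and $M_j$ is independent of $Y$, so

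$$I(M;M_j)\le i_j,\qquad I(Y;M,M_j)=I(Y;M_j\mid M)\le I(M_j;Y,M)=i_j.$$

By (T1), (10) and the triangle inequality,

$$c\,\mathbb E\,d(M,M_j)\le i_j+3\,\mathbb E\|\xi_M-\xi_{M_j}\|^2+6\,\mathbb E\|\xi_M-G_M(Y)\|^2.$$

Multiply by $2^j$, note that $2^j\le2^{-j}$, and sum over $j\le0$. Lemma 1 and (6) finish the proof. ∎

If $W=0$, Lemma 5 forces $\mu$ to be a point mass, and then $\Lambda=0$. Assume from now on that $W>0$.

Take the copies from Lemma 5 to be independent given $M$, and set $P_j=M_j$ for $j\le0$. The information carried by conditionally independent observations is at most the sum of their separate informations. Also, information introduced at stage $i$ has total weight $\sum_{j\ge i}2^{-j}=2\cdot2^{-i}$. So these stages cost $O(W)$.

It remains to construct $P_j$ for $j\ge1$. We may use an infinite sequence, since truncating it at $\pm J$ adds only $O((k+H(\mu))2^{-J})$ to the cost.

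**Assigning codewords.** Fix an integer $L\ge1$. Let $Y^1,\dots,Y^L$ be fresh independent standard Gaussians, and put $U=(M_0,Y^1,\dots,Y^L)$. For each $l$, take the minimizer $(\theta^l,\beta^l)$ in (7) for the ensemble $\mu(\cdot\mid M_0)$ and the vector $Y^l$. Call the resulting vector $\xi^l$. Mixing covert strategies shows that $\mathbb E\,W(\mu(\cdot\mid M_0))\le W$. So the right side of (7) averages to $O(W)$.

On $\mathbb R^L$, use the norm $|x|^2=L^{-1}\sum_lx_l^2$. Define

$$t_D=\big(\theta_D^l\sqrt{m/w(D)}\big)_l,\qquad s_E=\big(\beta^l_E\sqrt{m/w(E)}\big)_l,\qquad\kappa_D=\big(\kappa_D(Y^l)\big)_l.$$

For $v\in D\cap E$, where $D\in M$ and $E\in M_0$, put $h_M(v)=t_D+s_E$. Under the norm $\|h\|^2=\sum_vw(v)|h(v)|^2/m$, the function $h_M$ is isometric to $L^{-1/2}(\xi_M^1,\dots,\xi_M^L)$. With $\Gamma$ computed conditionally on $U$, sublinearity and (7) give

$$\mathbb E\,\Gamma(h)\lesssim\sqrt L\,W,\qquad\mathbb E\sum_{D\in M}|t_D-\kappa_D|^2+\mathbb E\sum_{E\in M_0}|s_E|^2\lesssim W.\tag{11}$$

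We treat $\kappa_E$ as a codeword for $E\in M_0$. Given $M_0$, the codewords have independent bounded coordinates with variances at least $c$. By Hoeffding's inequality, there is a constant $r>0$ such that

$$\Pr\big(|\kappa_E-\kappa_{E'}|<r\mid M_0\big)\le e^{-cL}\qquad(E\ne E').$$

We use four terms.

- A district $E\in M_0$ is *clear* if $|\kappa_E-\kappa_{E'}|\ge r$ for every other $E'$ within three neighbor steps. This fails with probability at most $\Delta^3e^{-cL}$.
- A district $D\in M$ is *accurate* if it has a partner $E(D)\in M_0$ and $|t_D-\kappa_{E(D)}|\le r/16$.
- A district $D\in M$ *imitates* $E'\in M_0$ if $E'$ is a neighbor of a district of $M_0$ that intersects $D$, and $|t_D-\kappa_{E'}|<r/2$.
- A district $D\in M$ is *tracked* if it is accurate, $E(D)$ is clear, and no other district of $M$ imitates $E(D)$.

By (2), $\mathbb E\big[|\kappa_D-\kappa_{E(D)}|^2\mid M,M_0\big]\lesssim\rho(D,M_0)$. So (1), (11) and Markov's inequality show that $O(W)$ districts are inaccurate in expectation.

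Any two districts imitated by the same $D$ are within three neighbor steps. Hence a district that imitates a clear district imitates no other. An accurate district imitates its own partner. Thus only an inaccurate district can imitate the clear partner of another district, and it does so for at most one partner. Therefore

$$\mathbb E\,\#\{D\text{ untracked, other than those with an unclear partner}\}\lesssim W.\tag{12}$$

Both decoders below assign some units to labels $E'\in M_0$. To obtain a sketch, we make unassigned units singletons and break any class of population above $2m$ into singletons. If $\hat D$ is the class of $E(D)$ before this step, then (1) gives $\delta(D,P_j)\lesssim\rho(D,\hat D)$. This includes the case of an empty or broken class, where $\rho(D,\hat D)\ge1/2$.

**The logarithmic bound.** Take $L=\lceil C\log(2\Delta k/W)\rceil$. The expected number of unclear districts is then at most $W$. By (12), the untracked districts cost $O(W)$ in total.

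Round $s_E$ to $\hat s_E=0$ if $|s_E|\le r/16$, and otherwise to the nearest point of $(r/8)\mathbb Z^L$. In both cases $|\hat s_E-s_E|\le r/16$.

To bound the entropy of $\hat s$, use a reference law that is a mixture. It has weight $1-W/(2k)$ on zero. Its remaining weight is on the law proportional to $\exp(-\sum_ln_l^2)$ at $(r/8)n$, for $n\in\mathbb Z^L$. A zero then costs at most $W/k$ nats. A nonzero value costs $O(\log(2k/W)+L+L|s_E|^2)=O(L|s_E|^2)$ nats. By (11),

$$H(\hat s\mid U)\lesssim LW.$$

Choose $j_0\ge1$ with $2^{j_0}\asymp\sqrt L$, and set $P_j=M_0$ for $0<j<j_0$. For $j\ge j_0$, apply Lemma 1 to $h$ conditionally on $U$. Draw the copies $M_j$ independently of each other and of everything else, given $(M,U)$. Assign $v\in E$ to a neighbor $E'$ of $E$ satisfying

$$|h_{M_j}(v)-\hat s_E-\kappa_{E'}|\le r/4,$$

if there is one. Here $\hat s$ is computed from the true map $M$.

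Let $D$ be tracked, and suppose $|h_{M_j}(v)-h_M(v)|\le r/8$. Then $h_{M_j}(v)-\hat s_E$ is within $3r/16$ of $t_{D'}$, where $D'\in M$ is the district containing $v$. There are two cases.

- If $D'=D$, the label $E(D)$ qualifies. It is the only label that does, because it is clear.
- If $D'\ne D$, the label $E(D)$ does not qualify, since otherwise $D'$ would imitate it.

So every $v\in D\triangle\hat D$ has $|h_{M_j}(v)-h_M(v)|>r/8$. Each unit lies in at most two such symmetric differences. Hence

$$\sum_{D\text{ tracked}}\delta(D,P_j)\lesssim\|h_M-h_{M_j}\|^2.$$

We now add up the costs. The vectors $Y^l$ are independent of $M$ and of the coarse stages, so they carry no information. The stages $0<j<j_0$ cost $O(2^{j_0}W)$. Revealing $\hat s$ at stage $j_0$ costs $O(2^{-j_0}LW)$. The later copies and their errors cost $O(\mathbb E\,\Gamma(h))$. Therefore $\Lambda\lesssim\sqrt L\,W$.

**The bound by $\Delta$.** Now take $L=\lceil C\log(2\Delta)\rceil$, so that each district is unclear with probability at most $1/8$. Let $\chi$ equal 1 on $[0,r/8]$, equal 0 on $[r/4,\infty)$, and be linear in between. For $v\in E$ and a clear neighbor $E'$ of $E$, put

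$$p_M(v,E')=\chi\big(|h_M(v)-\kappa_{E'}|\big).$$

Set $p_M(v,E')=0$ in all other cases. For each $v$, at most one entry is nonzero. So $p_M$ is an $O(1)$-Lipschitz function of $h_M$, in the norm with weights $w(v)/m$.

Let $\bar p_M$ be the average of $p_M$ over $Y^1,\dots,Y^L$, with $M_0$ fixed. By (T2), convexity and (11), we have $\mathbb E\,\Gamma(\bar p)\lesssim\sqrt L\,W$.

Call $D$ *exact* if it is tracked and $|s_E|\le r/16$ for every neighbor $E$ of $E(D)$. In that case the definitions give $p_M(v,E(D))=\mathbf 1_D(v)$ for all $v$. By (11) and (12), the expected number of inexact districts, other than those with an unclear partner, is $O(\Delta W)$.

By Markov's inequality, all but an expected $O(\Delta W)$ districts are exact with probability at least $3/4$ given $(M,M_0)$. For each of these districts,

$$|\bar p_M(v,E(D))-\mathbf 1_D(v)|\le1/4\quad\text{for all }v.$$

For $j\ge1$, apply Lemma 1 to $\bar p$ conditionally on $M_0$, again with conditionally independent copies. Assign $v$ to $E'$ if $\bar p_{M_j}(v,E')>1/2$. At most one label qualifies. For the districts just described, each misassigned unit has an entry where $\bar p_M$ and $\bar p_{M_j}$ differ by at least $1/4$. Their total error at stage $j$ is therefore $O(\|\bar p_M-\bar p_{M_j}\|^2)$. Hence $\Lambda\lesssim(\Delta+\sqrt L)W\lesssim\Delta W$. ∎

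### A.4 Proofs of Proposition 5.2 and Corollary 5.3

*Proof of Proposition 5.2.* Take a star with $k$ leaves of population 1 and a center of population $\gamma=1/\log k$. Each leaf forms a district, and the center joins a uniformly random leaf.

Compared with the fixed list of leaves, only one normalized margin changes. It changes by at most $\gamma\max_v|X_v|+\sqrt\gamma\,|X_{\rm center}|$. Hence $W\lesssim1/\sqrt{\log k}$.

Take any description, and choose $j$ with $2^j\asymp\log k$. If $P_j$ separates the center from its leaf, that district has $2^j\delta\gtrsim1$. So the cost is at least $c$ if this happens with probability at least $1/2$. Otherwise, a part contains at most two leaves, so Fano's inequality gives $I_j\ge\frac12\log(k/2)-\log2$. The cost is again at least $c$. ∎

*Proof of Corollary 5.3.* For the upper bound, describe $M$ by the central map before stage $j$ and exactly from stage $j$ on. This costs $O(2^{-j}\log n+2^jr)$. Optimize over $j$ and apply Theorem 5.1.

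For the lower bound, use the copies from Lemma 5. Either $\Pr(M_j\ne M)\ge1/2$, or Fano's inequality gives $I(M;M_j)\ge\frac14\log n$. So $W\gtrsim\min\{2^jr,\,2^{-j}\log n\}$ for every $j\le0$. Optimize over $j$. ∎

### A.5 Proof of Theorem 5.4

We use the following facts about uniform spanning trees (USTs).

**(U1)** (Feder and Mihail 1992; Lyons and Peres 2016, Chapters 4 and 10.) An edge lies in the UST with probability equal to its effective resistance, which is at least $1/4$ in a grid. The edge indicators are negatively associated. The dual of a grid UST is a wired UST. On inner edges, it is stochastically dominated by the UST of $\mathbb Z^2$.

**(U2)** (Barlow and Masson 2011, in the form of Barlow, Croydon, and Kumagai 2017, Theorem 2.1(a).) Let $r,\lambda\ge1$. In the UST of $\mathbb Z^2$, the probability that some path from the origin of length at most $r^{5/4}/\lambda$ leaves the Euclidean ball of radius $r$ is at most $Ce^{-c\lambda^{2/3}}$.

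**(U3)** (Cannon, Pegden, and Tucker-Foltz 2024.) For fixed $k_0$ dividing $a$, at least a $1/\mathrm{poly}(a)$ fraction of the spanning trees of the $a\times a$ grid can be cut into $k_0$ equal pieces.

Throughout this section, $M\sim\nu$. A *cut edge* is an edge joining two districts of $M$.

**Lemma 6.** *There is a random spanning tree $T$ that contains exactly $k-1$ cut edges of $M$ and satisfies $\mathcal E:=\mathrm{KL}(\mathrm{law}(T)\|\mathrm{UST})=o(k\sqrt m)$.*

*Proof.* Let $\mathcal Z$ count the spanning forests with $k$ components of permitted sizes. We first show that

$$\log\mathcal Z\ge\log\tau(G)-o(k\sqrt m).\tag{13}$$

For bounded $k$, this follows from (U3), because a forest lies in at most $(2N^2)^k$ spanning trees.

For powers of two, fix a large power of two $k_1$ and suppose that $k>k_1$. Choose $k_0\in\{k_1,2k_1\}$ so that $k/k_0$ is a power of four. Tile $G$ by square blocks of side $a=\sqrt{k_0m}$. For large $m$, the number $k_0$ divides $a$.

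By the resistance formula, deleting an edge on a cycle of length $\ell$ divides $\tau$ by at most $\ell$. Along each common side of two blocks, delete all but one edge, each time on a 4-cycle. Then delete surplus links between blocks, row by row, until the blocks are joined in a tree. Each such link lies on a cycle of length $O(a)$. This shows that

$$\prod_{\rm blocks}\tau(\text{block})\ge\tau(G)\,e^{-CN^2/a}.$$

Applying (U3) in each block gives

$$\log\tau(G)-\log\mathcal Z\le Ck\sqrt{m/k_1}+O_{k_1}(k\log m).$$

Since $k_1$ is arbitrary, (13) follows.

Given $M$, form a forest $F$ from independent USTs of its districts, and complete it to a tree $T$ by a fixed rule. Then $H(F)=\log\mathcal Z-\mathrm{KL}(\nu\|\mu_{\rm ST})$. Also $H(F\mid T)\le\log\binom{N^2}{k}\le k\log(em)$. Hence $\mathcal E=\log\tau(G)-H(T)=o(k\sqrt m)$. ∎

The next lemma says that a function which jumps along long district boundaries has large $\Gamma$.

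**Lemma 7.** *Let $h_M:V\to\mathbb R$ be constant on each district of $M$, and let $0<s\le1$. The expected number of edges across which $h_M$ changes by at least $s$ is at most $Cs^{-2}\sqrt m\,\Gamma(h/\sqrt m)+o(k\sqrt m)$, uniformly in $h$.*

*Proof.* Apply Lemma 1 at a scale $2^j\asymp\sqrt m$. It gives a copy $M'$ with

$$I(M;M')+\mathbb E\sum_v\big(h_M(v)-h_{M'}(v)\big)^2\lesssim\sqrt m\,\Gamma(h/\sqrt m).$$

Make $M'$ independent of $T$ given $M$. Let $S$ be the set of edges across which $h_{M'}$ changes by at least $s/2$. Let $n_{\rm err}$ count the edges across which $h_M-h_{M'}$ changes by at least $s/2$. Then $n_{\rm err}\lesssim s^{-2}\sum_v(h_M(v)-h_{M'}(v))^2$.

The number of edges in the statement is at most $|S|+n_{\rm err}$. Every edge of $S$ that is not a cut edge is counted by $n_{\rm err}$, so $|S\cap T|\le n_{\rm err}+k$.

For a fixed set $S$ and a UST $T_0$, (U1) gives $\mathbb Ee^{-|S\cap T_0|}\le e^{-|S|/7}$. By (T1),

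$$\mathbb E|S|/7\le\mathbb E|S\cap T|+I(T;M')+\mathcal E.$$

Since $I(T;M')\le I(M;M')$, these bounds prove the lemma. ∎

We next show that boundaries are indeed long. Write $\partial R$ for the set of edges of $G$ that leave $R$.

**Lemma 8.** *Fix $K\ge1$. Let $\mathcal R(M)$ be a family of disjoint connected unions of districts, each satisfying $|R|\le N^2/2$ and $|\partial R|\le K\sqrt m$. Then $\mathbb E|\mathcal R|=o(k)$.*

*Proof.* All distances in this proof are in the sup norm.

*Each $R$ has diameter at most $2K\sqrt m$.* If $R$ contains no full row, then every row that it meets contains an edge of $\partial R$. If it contains a full row, then at least $N/2$ columns contain such an edge. The same argument applies with rows and columns exchanged.

*Each $R$ supplies a long dual path.* The edges between $R$ and one component of its complement form a minimal cut, and hence a dual cycle. Both sides of this cut have at least $m/2$ vertices. Remove the outer face if it lies on the cycle.

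The remaining faces have diameter at least $\sqrt m/2$. Otherwise the cut would lie in a rectangle with sides at most $\sqrt m/2+2$. The complement of that rectangle is connected, so one side of the cut would have fewer than $m/2$ vertices. Thus $\partial R$ contains a dual path $\gamma_R$ through inner faces, of length at most $K\sqrt m$, whose ends are at least $\sqrt m/2$ apart.

*The paths create many fast boxes.* Tile the dual lattice by boxes of a fixed side $\ell$. Call a box *fast* if the dual tree of $T$ has a path through inner faces that starts in the box and reaches distance $\ell$ from its start within $8K\ell$ steps.

Begin a segment of $\gamma_R$ when it first reaches each of the distances $0,\ell,2\ell,\dots$ from its initial point. End each segment when it has moved distance $\ell$. This gives at least $\sqrt m/(4\ell)$ edge-disjoint segments that start in distinct boxes. At least $\sqrt m/(8\ell)$ of them have length at most $8K\ell$.

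Each such segment makes its box fast, unless it crosses one of the $k-1$ cut edges in $T$. These exceptions affect $O(k)$ boxes in total. By the diameter bound, each box meets $O(K^2)$ of the paths. So if $|\mathcal R|\ge\varepsilon k$ and $m$ is large, the set $\mathcal B$ of boxes met by the paths contains at least

$$n_1=c\,\varepsilon k\sqrt m/(K^2\ell)$$

fast boxes. Moreover, $\mathcal B$ is a union of at most $k$ connected sets, and it has at most $n_2=CKk\sqrt m/\ell$ boxes.

*This is unlikely.* Being fast is an increasing event of the dual tree, determined within the surrounding $3\times3$ array of boxes. Under the UST, (U1) and (U2) bound its probability by

$$p=C\ell^2\exp\big(-c(\ell^{1/4}/K)^{2/3}\big),$$

which tends to zero as $\ell\to\infty$. Among any $n_1$ boxes, at least $n_1/9$ have disjoint surrounding arrays. By negative association, all $n_1$ are fast with probability at most $p^{n_1/9}$.

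There are at most $(em)^kC^{n_2}$ choices of $\mathcal B$ and a subset of it. Choose $\ell$ large in terms of $K$ and $\varepsilon$. Then the UST probability that some such $\mathcal B$ has $n_1$ fast boxes is at most $(em)^ke^{-k\sqrt m/\ell}$. By (T1) and Lemma 6, the probability for $T$ tends to zero. Hence $\Pr(|\mathcal R|\ge\varepsilon k)\to0$ for every $\varepsilon>0$. Since $|\mathcal R|\le k$, the lemma follows. ∎

*Proof of Theorem 5.4.* Fix $A>2B+1$ and an integer $q\ge2$. Put $s=1/(4Aq)$, and let $K$ be a large constant depending on $A$ and $q$.

**Choosing districts to sacrifice.** Join two districts if they share at least $K\sqrt m$ edges, and consider the components of the resulting graph. By planarity, at most $3k$ pairs of districts are adjacent in $G$. So at most $6k/q$ components are incident to more than $q$ adjacent pairs that lead outside them.

Every other component has boundary at most $qK\sqrt m$, and at most one has more than $N^2/2$ vertices. By Lemma 8, the number of components is at most $1+6k/q+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta=o(k)$.

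Take a rooted spanning tree of each component. We *sacrifice* the roots, the districts with more than $q$ children, and the districts whose depth lies in the least populated residue class modulo $q$. At most $1+8k/q+\zeta$ districts are sacrificed. Call the others *targets*, and let $\bar n$ be their expected number.

Each target is joined to its nearest sacrificed ancestor by a path of at most $q$ tree edges. Each tree edge lies on at most $q^q$ of these paths.

**Raising the margins of the targets.** Apply Lemma 2 with $S_M\theta=\sum_{D\text{ target}}\theta_Du_D$ and $\theta^0_D=A$. We claim that, for large $m$,

$$\mathrm{Val}\ge A^2\bar n/2-k.\tag{14}$$

It suffices to consider $\theta$ with $\Gamma(S\theta)\le A^2k/2$. The function $h_M=\sqrt m\,S_M\theta_M$ equals $\theta_D\sqrt{m/|D|}$ on each target and vanishes on sacrificed districts. Each tree edge represents at least $K\sqrt m$ grid edges. By Lemma 7, the expected number of tree edges across which $h_M$ changes by at least $s$ is at most

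$$CA^2k/(s^2K)+o(k).$$

Choose $K$ so large that, for large $m$, the expected number of targets whose path contains such an edge is at most $k/A^2$. Every other target has $|\theta_D|\le2qs$, and hence $(\theta_D-A)^2\ge A^2-1$. So $\mathbb E\|\theta-\theta^0\|^2\ge A^2\bar n-2k$, which proves (14).

Use the coupling from Lemma 2 with $X=Z$. It is a $\nu$-covert strategy. Since

$$\mathbb E\langle\theta^0,\alpha\rangle-\tfrac12\mathbb E\|\alpha\|^2=\tfrac12A^2\bar n-\tfrac12\mathbb E\|\alpha-\theta^0\|^2,$$

inequality (14) gives $\mathbb E\sum_{D\text{ target}}(\alpha_D-A)^2\le3k$.

Given $M$, the variable $\langle u_D,X\rangle$ has mean $\alpha_D$. By (T3), its variance is at most 1. Also $|\langle u_D,b\rangle|\le2B$. So a target is lost only if $\langle u_D,X\rangle$ plus the election-day noise falls at least $A-2B$ below $A$. By Markov's inequality for the squared deviation, the expected number of lost targets is at most $(4+\sigma^2)k/(A-2B)^2$. Altogether,

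$$\mathbb E\,(\text{number of districts lost}-1)_+\le\Big(\frac8q+\frac{4+\sigma^2}{(A-2B)^2}\Big)k+o(k).$$

Letting $A$ and $q$ grow slowly with $m$ completes the proof. ∎
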